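# Private matrix reconstruction under arbitrary sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of user-level privacy in matrix reconstruction when no model is assumed for the ratings or for the way users choose items. Suppose that $m$ users each rate $d\le n/16$ of $n$ items, and that we compete with all matrices of max norm at most $R$. Under $(\varepsilon,\delta)$-joint differential privacy, we show that the minimax excess error, capped at a constant, is

$$\frac{R}{\sqrt d}+\Big(\frac{R^2n}{\varepsilon m\sqrt d}\Big)^{1/2}\ \text{ for absolute loss},\qquad \frac{R}{\sqrt d}+\Big(\frac{R^2n}{\varepsilon m\sqrt d}\Big)^{2/3}\ \text{ for squared loss},$$

up to logarithmic factors. One polynomial-time algorithm attains both rates. In particular, about $rn/(\varepsilon\sqrt d)$ users are necessary and sufficient to compete with bounded rank-$r$ matrices at constant accuracy, once $d$ exceeds a multiple of $r$. The upper bounds also apply to learning a shared linear representation from general features.

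## 1 Introduction

In collaborative filtering, each of $m$ users reports a few ratings from a catalogue of $n$ items, and the task is to predict the remaining entries of the $m\times n$ rating matrix. Predictions for one user depend on the ratings of the others, and can therefore disclose them. A second difficulty is that users choose what to rate, so the observed entries are far from uniform. Each difficulty has been studied extensively. However, existing guarantees for efficient private prediction rely on uniform sampling, which leaves open how many users are needed when both are present.

We answer this question up to logarithmic factors. Our algorithm fits a kernel on the items by entropy-regularized convex optimization, and publishes a noisy random sketch of its square root. Each user then fits their own row. The lower bounds hold for all jointly private algorithms, efficient or not. Complete proofs appear in the Supplementary Materials.

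**Notation.** We write $X_{(i)}$ for row $i$ of $X$, viewed as a column vector, $\|\cdot\|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. User $i$ holds a sample $S_i$ of $d$ examples $(\phi_{it},y_{it})$, drawn i.i.d. from an unknown distribution $\mathbf p_i$, independently of the other users. Here $\phi\in\mathbb R^n$ and $\|\phi\|\le1$. In matrix reconstruction, $\phi=e_j$ identifies an item and $y$ is its rating. We define

$$L_i(x)=\mathbb E_{\mathbf p_i}\,\ell(\langle x,\phi\rangle,y),\qquad L(X)=\frac1m\sum_iL_i(X_{(i)}),$$

with empirical versions $\widehat L_i$ and $\widehat L$. Unless stated otherwise, $\ell(\cdot,y)$ is convex, nonnegative and 1-Lipschitz, with $\ell(0,y)\le1$. Throughout, $R\ge1$ and $\varepsilon,\delta\in(0,1)$.

### 1.1 The max norm

The max norm of $X$ is the smallest $R$ for which $X=UV^\top$ with all rows of $U$ of norm at most $R$ and all rows of $V$ of norm at most 1. A rank-$r$ matrix with entries in $[-1,1]$ has max norm at most $\sqrt r$ [1].

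Without privacy, the complexity bound of Srebro and Shraibman [2] gives excess error $O\big(R\sqrt{1/d+n/(md)}\big)$ over the max norm ball, for every sampling distribution. We seek the private counterpart of this bound.

### 1.2 Joint differential privacy

Two distributions $P,Q$ are $(\varepsilon,\delta)$-close if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for every event $A$. An algorithm that gives a row $\widehat X_{(i)}$ to each user is $(\varepsilon,\delta)$-*jointly private* [3] if, for every $i$, changing $S_i$ arbitrarily leaves the joint distribution of all the *other* rows $(\varepsilon,\delta)$-close. This protects both the ratings and the identities of the rated items.

McSherry and Mironov [4] proposed publishing noisy item statistics and letting users compute their own predictions. Jain, Thakkar and Thakurta [5] proved the first error bounds under joint privacy, using a Frank–Wolfe method on the trace norm ball. Their predictions are consistent under uniform sampling when $d\ge\sqrt n$ and $m=\omega(n^{5/4})$. Chien et al. [6] analyze private alternating least squares, with a nearly linear number of users and polylogarithmically many ratings per user. They assume uniform sampling from an incoherent low-rank matrix, and their bounds depend on its condition number.

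For general features, Jain et al. [7] and Snedeker, Zhou and Bassily [8] give efficient methods for well-specified regression with Gaussian or sub-Gaussian features. Their distribution-free results use the exponential mechanism and are not efficient. The bound for general losses in [7] needs a number of users at least proportional to $n$, however large $d$ is.

## 2 The comparator class

One argument will cover several norms. Let $\mathcal C$ be a known set of positive semidefinite $n\times n$ matrices of trace at most 1, with $I/n\in\mathcal C$. Define

$$\mathcal K=\{K\succeq0:\langle K,C\rangle\le1\ \ \forall C\in\mathcal C\},$$

$$\|X\|_{\mathcal C}=\min\Big\{\max_i\|U_{(i)}\|:\ X=UV^\top,\ VV^\top\in\mathcal K\Big\}.$$

The set $\mathcal K$ is convex and compact, and its members have trace at most $n$. Our accuracy guarantee requires only that

$$\overline C:=\frac1m\sum_iC_i\in\mathcal C,\qquad\text{where } C_i=\mathbb E_{\mathbf p_i}\phi\phi^\top.\tag{1}$$

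Privacy will hold whether or not (1) is true.

### 2.1 Max norm

Let $\mathcal C$ consist of all nonnegative diagonal matrices of trace 1. Then $\|\cdot\|_{\mathcal C}$ is the max norm, and (1) holds in every matrix reconstruction problem.

### 2.2 Local max norms and the trace norm

For a smaller convex set of diagonal weights, $\|\cdot\|_{\mathcal C}$ is a local max norm with unrestricted row weights, by the factorization theorem of Foygel, Srebro and Salakhutdinov [9, Theorem 1]. Partial knowledge of item popularity thus permits a larger comparator class.

The choice $\mathcal C=\{I/n\}$ also handles the trace norm. If $\|X\|_{\rm tr}\le T\sqrt{mn}$, then $X=UV^\top$ with $\|V\|_F^2\le n$ and $\|U\|_F^2\le T^2m$. At most a fraction $T^2/R^2$ of the rows of $U$ are longer than $R$. Setting them to zero gives a matrix $X'$ with

$$\|X'\|_{\mathcal C}\le R,\qquad L(X')\le L(X)+T^2/R^2.\tag{2}$$

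### 2.3 Shared linear representations

For $\kappa\ge1$, let $\mathcal C=\{C:0\preceq C\preceq\kappa I/n,\ \operatorname{tr}C\le1\}$. Suppose the rows of $X$ have norm at most $\sqrt n$ and lie in a subspace with orthonormal basis $Q\in\mathbb R^{n\times r}$. Taking $V=\sqrt{n/(\kappa r)}\,Q$ shows that $\|X\|_{\mathcal C}\le\sqrt{\kappa r}$.

Up to scaling, this is the shared-representation structure studied in [7, 8]. Condition (1) constrains only the pooled second moment, so individual users may have very different feature distributions.

## 3 Optimization with an entropy penalty

For any matrix $V$ with $n$ rows, define

$$f_i(V)=\min_{\|u\|\le R,\ w\in\mathbb R^n}\Big\{\widehat L_i(Vu+w)+\beta\|w\|\Big\},\qquad \beta=\frac{2(1+\sqrt{\ln d})}{\sqrt d},\tag{3}$$

and let $F(V)=\frac1m\sum_if_i(V)$. Taking $u=0$ and $w=0$ shows that $0\le f_i\le1$.

The vector $w$ is a personal correction to the shared model. Its price $\beta$ is just high enough to prevent overfitting. Since a user can undo any change in $V$ by adjusting $w$, this price also limits the user's influence on the shared model.

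Given an integer $k\ge1$, set

$$\Lambda=2\ln(3/\delta),\qquad \Delta=\frac{\varepsilon}{2\Lambda\sqrt k},\qquad \tau=\frac{4\beta R}{m\Delta},$$

and note that $\Delta\le1/4$. Let $H(K)=\operatorname{tr}(K\ln K-K+I)$. The algorithm has three steps.

1. With a deterministic solver, find $\widehat K\in\mathcal K$ that minimizes $J(K)=F(K^{1/2})+\tau H(K)$ to within $\tau\Delta^2/32$.
2. Draw independent $n\times k$ matrices $G,Z$ with i.i.d. standard normal entries, and publish only
$$V=\big(\widehat K^{1/2}G+Z\big)/\sqrt k .$$
3. User $i$ finds a minimizer $(\hat u,\hat w)$ in (3) for this $V$, and sets $\widehat X_{(i)}=V\hat u+\hat w$.

**Theorem 1.** *The function $J$ is convex. If $\widehat K$ and $\widehat K'$ are computed from datasets that differ in one user, then*

$$\|\widehat K^{1/2}-\widehat K'^{1/2}\|_F\le\Delta.$$

*The algorithm is $(\varepsilon,\delta)$-jointly private.*

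*Proof sketch for Theorem 1.* Each $f_i(K^{1/2})$ is convex in $K$ and $\beta R$-Lipschitz in $K^{1/2}$. The entropy penalty makes $J$ grow quadratically in the distance between square roots, which bounds the sensitivity of $\widehat K^{1/2}$. Conditional on $G$, step 2 is then a Gaussian mechanism. ∎

The set $\mathcal K$ contains $\{K:0\preceq K\preceq I\}$, and in each example of Section 2 it has an efficient separation oracle, provided that linear functions can be maximized over $\mathcal C$. Evaluating $f_i$ is a convex problem. For an efficiently computable loss, the ellipsoid method therefore carries out step 1 in polynomial time. Solving step 3 approximately, with objective value at most 1, only adds the tolerance to the error bounds below.

Several ingredients are familiar. Convex optimization over a shared kernel is used in multi-task learning [10], and the matrix entropy in online learning [11]. Perturbing a regularized minimizer goes back to [12], and was applied to semidefinite programs in [13]. The privacy of Gaussian sketches was studied in [14]. The step specific to our argument is to obtain sensitivity proportional to $\beta\approx1/\sqrt d$ for the *square root* of the kernel. This lets us add noise to an $n\times k$ factor while still solving a convex problem.

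## 4 A learning guarantee and a matching lower bound

The cost of privacy is governed by

$$\alpha=\frac{n}{\varepsilon m\sqrt d}.$$

The upper bounds use the following quantity, which differs from $\alpha$ only by logarithmic factors:

$$\gamma=\frac{\beta\Lambda\, n\ln(en)}{\varepsilon m}=4\alpha\,(1+\sqrt{\ln d})\ln(3/\delta)\ln(en).$$

### 4.1 Learning guarantee

**Theorem 2.** *Let $\mathbf p_1,\dots,\mathbf p_m$ be any distributions satisfying (1). With $k=\lceil1/\gamma\rceil$,*

$$\mathbb E\,L(\widehat X)\le\underbrace{\inf_{\|X\|_{\mathcal C}\le R}L(X)}_{\text{best comparator}}+\underbrace{\frac{6R}{\sqrt d}}_{\text{fitting each row}}+\underbrace{16R\sqrt\gamma}_{\text{private shared factor}}.$$

*If $\ell(\cdot,y)$ also has a 1-Lipschitz derivative, then with $k=\lceil(R/\gamma)^{2/3}\rceil$ the last term can be replaced by $18(R^2\gamma)^{2/3}$.*

*Proof sketch for Theorem 2.* The entropy penalty costs $O(R\gamma\sqrt k)$. The sketch perturbs each prediction by a nearly centered error of size $R/\sqrt k$. This costs $O(R/\sqrt k)$ for a Lipschitz loss and $O(R^2/k)$ for a smooth one. Finally, by Theorem 1, $V$ is close to a matrix independent of user $i$, so that user generalizes as in an ordinary linear problem. ∎

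Theorem 2 covers squared loss for ratings in $[-1,1]$. Use $\ell(t,y)=h(t-y)$, where $h(z)=z^2/4$ for $|z|\le2$ and $h(z)=|z|-1$ otherwise, and clip the predictions to $[-1,1]$. Since

$$(\operatorname{clip}(t)-y)^2\le4h(t-y)\le(t-y)^2,$$

the excess squared error is at most four times the smooth bound. Clipping also keeps both the absolute and the squared error bounded by a constant.

### 4.2 Lower bound

**Theorem 3.** *Consider matrix reconstruction with ratings in $[-1,1]$, where $d\le n/16$ and $\delta\le\varepsilon/(5\sqrt d)$. For each of the two losses below, and every $(\varepsilon,\delta)$-jointly private algorithm, there are distributions $\mathbf p_i$ such that*

$$\mathbb E\,L(\widehat X)-\inf_{\|X\|_{\max}\le R}L(X)\ \ge\ \begin{cases}\frac1{32}\min\big\{1,\ R/\sqrt d+R\sqrt\alpha\big\}&\text{for absolute loss},\\[4pt] \frac1{768}\min\big\{1,\ R/\sqrt d+(R^2\alpha)^{2/3}\big\}&\text{for squared loss}.\end{cases}$$

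*Moreover, if $d\le r/16$ or $m\le rn/(8\varepsilon\sqrt d)$, then the worst-case excess absolute error over matrices of rank at most $r$ with entries in $[-1,1]$ is at least $1/4$.*

*Proof sketch for Theorem 3.* We divide the users into groups with independent random preferences. A fingerprinting argument, following [15, 16], shows that a small group cannot learn its preferences privately. Because privacy is only joint, the recipient's own sample must be bounded separately. We then use as many groups as the max norm constraint allows. ∎

Theorems 2 and 3 match up to logarithmic factors. For absolute loss, privacy replaces $n/(md)$ in the bound of [2] by $n/(\varepsilon m\sqrt d)$, and leaves the term $1/d$ unchanged. The lower bounds involving $\alpha$ already hold under uniform sampling. Thus arbitrary sampling costs at most logarithmic factors in the minimax rate.

To compare with earlier work, take $d=\sqrt n$, fixed $\varepsilon$, and inverse-polynomial $\delta$. By (2), for any fixed $T$ and any fixed accuracy, we compete with the trace norm ball using $\widetilde O(n^{3/4})$ users, in place of the $n^{5/4}$ of [5]. For bounded rank-$r$ comparators, we need none of the sampling, incoherence or conditioning assumptions of [6]. For shared representations, $\widetilde O(\kappa rn/(\varepsilon\sqrt d))$ users suffice for constant accuracy in polynomial time, once $d$ exceeds a multiple of $\kappa r$.

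### 4.3 Unequal numbers of ratings

The results extend to any profile of user activity. For either loss, let $\rho(m,d)$ denote the corresponding expression $\min\{1,\cdots\}$ in Theorem 3.

**Corollary 1.** *Suppose user $i$ supplies $d_i$ ratings in $[-1,1]$ and has weight proportional to $d_i$ in the risk. Assume the counts are public, $1\le d_i\le n/32$, and $\delta\le\varepsilon/(5\sqrt n)$. Let $m_l$ be the number of users with $2^l\le d_i<2^{l+1}$, and let $W_l$ be their share of all ratings. Then the minimax excess error over the max norm ball is*

$$\sum_{l:\,m_l>0}W_l\,\rho(m_l,2^l),$$

*up to factors polylogarithmic in $n/\delta$, and is attained in polynomial time.*

## 5 Summary

We have found the distribution-free minimax rates for jointly private matrix reconstruction with the max norm, for absolute and squared loss, up to logarithmic factors. Both rates are attained by solving a convex problem and publishing a noisy sketch of the square root of its solution. The exact logarithmic factors remain open. For the smaller class of rank-$r$ matrices, our bounds determine the number of users needed at constant accuracy, but not the optimal dependence on the accuracy.

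# Supplementary Materials

## A Proof of Theorem 1

We use the following lemma, proved in Section A.1.

**Lemma 1.** *For all $A,B\succeq0$,*

$$H(A)+H(B)-2H\big(\tfrac{A+B}2\big)\ge\tfrac12\|A^{1/2}-B^{1/2}\|_F^2 .$$

**Convexity.** For any $V$,

$$\{Vu:\|u\|\le R\}=\{x:xx^\top\preceq R^2VV^\top\},$$

since both sets are described by the inequalities $|\langle x,a\rangle|\le R\|V^\top a\|$ for all $a$. Hence $f_i(V)$ depends only on $VV^\top$, and by the Schur complement,

$$f_i(K^{1/2})=\min_{x,w}\left\{\widehat L_i(x+w)+\beta\|w\|:\ \begin{pmatrix}K&x\\x^\top&R^2\end{pmatrix}\succeq0\right\}.$$

This is a partial minimum of a jointly convex problem, so it is convex in $K$. The function $H$ is continuous, and is convex by Lemma 1. Therefore $J$ is convex.

**Sensitivity.** Let $V,V'$ have the same dimensions. If $(u,w)$ is optimal for $V$, then $(u,\,w+(V-V')u)$ gives the same predictions with $V'$. Thus, for every possible sample,

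$$|f_i(V)-f_i(V')|\le\beta R\|V-V'\|_F.\tag{4}$$

In particular, $J$ is continuous and has a minimizer $K_\circ$ on $\mathcal K$. For $K\in\mathcal K$, convexity and Lemma 1 give

$$J(K_\circ)\le J\big(\tfrac{K+K_\circ}2\big)\le\tfrac12J(K)+\tfrac12J(K_\circ)-\tfrac\tau4\|K^{1/2}-K_\circ^{1/2}\|_F^2,$$

and so

$$J(K)-J(K_\circ)\ge\tfrac\tau2\|K^{1/2}-K_\circ^{1/2}\|_F^2.\tag{5}$$

Change the data of one user, obtaining $J'$ and $K'_\circ$, and let $D=\|K_\circ^{1/2}-K_\circ'^{1/2}\|_F$. Add (5) for $J$ at $K'_\circ$ to (5) for $J'$ at $K_\circ$. Only the changed user's terms remain, so (4) yields

$$\tau D^2\le 2\beta RD/m.$$

Hence $D\le\Delta/2$. By (5) and the tolerance in step 1, the square root of each approximate minimizer lies within $\Delta/4$ of that of the exact one. The triangle inequality gives the claimed bound.

**Privacy.** We use the Gaussian mechanism in the following form [17, Theorem A.1]: if $\varepsilon<1$, $c^2>2\ln(1.25/\delta')$ and $\|a-a'\|\le\varepsilon/c$, then $N(a,I)$ and $N(a',I)$ are $(\varepsilon,\delta')$-close.

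Fix two neighboring datasets, and let $E=\widehat K^{1/2}-\widehat K'^{1/2}$. The function $G\mapsto\|EG\|_F$ is $\Delta$-Lipschitz and has mean at most $\Delta\sqrt k$. By Gaussian concentration, with probability at least $1-\delta/2$,

$$\|EG\|_F\le\Delta(\sqrt k+\sqrt\Lambda)\le2\Delta\sqrt{k\Lambda}=\varepsilon/\sqrt\Lambda.$$

For each such $G$, the two conditional distributions of $V$ are $(\varepsilon,\delta/2)$-close. Averaging over $G$ shows that the two distributions of $V$ are $(\varepsilon,\delta)$-close.

The other users' outputs are functions of $V$ and of their own unchanged data, so joint privacy follows. This last step is the billboard argument of [18]. ∎

### A.1 Proof of Lemma 1

By continuity, we may assume $A,B\succ0$. Let $M=(A+B)/2$ and

$$D(A\|M)=\operatorname{tr}(A\ln A-A\ln M-A+M).$$

The left side of the lemma equals $D(A\|M)+D(B\|M)$.

We apply the usual eigenbasis argument for Klein's inequality. Let $(a_p,x_p)$ and $(b_q,z_q)$ be orthonormal eigensystems of $A$ and $M$. Then

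$$D(A\|M)=\sum_{p,q}\langle x_p,z_q\rangle^2\Big(a_p\ln\frac{a_p}{b_q}-a_p+b_q\Big),$$

$$\|A^{1/2}-M^{1/2}\|_F^2=\sum_{p,q}\langle x_p,z_q\rangle^2\big(\sqrt{a_p}-\sqrt{b_q}\big)^2.$$

Since $a\ln(a/b)=-2a\ln\sqrt{b/a}\ge2a-2\sqrt{ab}$, the first sum dominates the second term by term. The same holds for $B$. Finally,

$$\|A^{1/2}-M^{1/2}\|_F^2+\|B^{1/2}-M^{1/2}\|_F^2\ge\tfrac12\|A^{1/2}-B^{1/2}\|_F^2.\qquad∎$$

## B Proof of Theorem 2

Let $S'$ be an independent copy of the dataset $S$, and let $S^{(i)}$ be $S$ with $S_i$ replaced by $S'_i$.

**The entropy penalty.** Fix $X$ with $\|X\|_{\mathcal C}\le R$. Its factorization provides $K_*\in\mathcal K$ with $F(K_*^{1/2})\le\widehat L(X)$. The eigenvalues of a matrix in $\mathcal K$ sum to at most $n$, so $0\le H\le n\ln(en)$ on $\mathcal K$. Since $\tau n\ln(en)=8R\gamma\sqrt k$, we obtain

$$\mathbb E\,F(\widehat K^{1/2})\le\mathbb E\,J(K_*)+\frac{\tau\Delta^2}{32}\le L(X)+9R\gamma\sqrt k.\tag{6}$$

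**The sketch.** Condition on $S$, and let $(u,w)$ attain $f_i(\widehat K^{1/2})$. If $u=0$, then $f_i(V)\le f_i(\widehat K^{1/2})$. Otherwise, define

$$e=u/\|u\|,\qquad g=G^\top e,\qquad \bar u=\|u\|\,g/\|g\|.$$

The pair $(\bar u,w)$ is feasible in the definition of $f_i(V)$.

For a feature $\phi$ in $S_i$, put $a=\widehat K^{1/2}\phi$ and $s^2=\|a\|^2+\|\phi\|^2$. Splitting $a$ into its components along and orthogonal to $e$ gives

$$\sqrt k\,V^\top\phi=\langle a,e\rangle g+\nu g',\qquad \nu^2=s^2-\langle a,e\rangle^2,$$

where $g,g'$ are independent standard normal vectors in $\mathbb R^k$. The change in the prediction at $\phi$ is therefore

$$\zeta:=\langle V\bar u,\phi\rangle-\langle a,u\rangle=\langle a,u\rangle(\omega-1)+\frac{\|u\|\,\nu N}{\sqrt k},$$

where $\omega=\|g\|/\sqrt k$, and $N$ is standard normal and independent of $g$.

Because $\mathbb E\omega^2=1$,

$$2(1-\mathbb E\omega)=\mathbb E(\omega-1)^2\le\mathbb E(\omega^2-1)^2=2/k.$$

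It follows that $|\mathbb E\zeta|\le sR/k$ and $\mathbb E\zeta^2\le2s^2R^2/k$. The expected loss on this example thus increases by at most $\mathbb E|\zeta|\le sR\sqrt{2/k}$. If the derivative of the loss is 1-Lipschitz, it increases by at most

$$|\mathbb E\zeta|+\tfrac12\mathbb E\zeta^2\le(sR+s^2R^2)/k.$$

It remains to average $s^2$. The pair $(\widehat K(S),\phi_{it})$ has the same distribution as $(\widehat K(S^{(i)}),\phi'_{it})$. By Theorem 1, Minkowski's inequality and (1),

$$\Big(\frac1{md}\sum_{i,t}\mathbb E\|\widehat K(S)^{1/2}\phi_{it}\|^2\Big)^{1/2}\le\big(\mathbb E\langle\widehat K(S),\overline C\rangle\big)^{1/2}+\Delta\le\frac54 .$$

So the average of $\mathbb Es^2$ over the examples is less than 3. Using $R\ge1$, we conclude that

$$\mathbb E\,F(V)-\mathbb E\,F(\widehat K^{1/2})\le\begin{cases}3R/\sqrt k&\text{in general},\\ 5R^2/k&\text{for a smooth loss}.\end{cases}\tag{7}$$

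**Generalization.** Fix $i$, and let $V'$ be the sketch computed from $S^{(i)}$ with the same $G$ and $Z$. Then $V'$ is independent of $S_i$, and $\mathbb E\|V-V'\|_F^2\le\Delta^2$ by Theorem 1. Write

$$\widehat X_{(i)}=V'\hat u+\hat v+\hat w,\qquad \hat v=(V-V')\hat u.$$

Here $\mathbb E\|\hat v\|^2\le R^2/16$. Also $\|\hat w\|\le1/\beta$, because $f_i\le1$ and the loss is nonnegative. With $\lambda=1/(R\sqrt d)$, we therefore have

$$L_i(\widehat X_{(i)})-f_i(V)\le\Psi_i+\lambda\|\hat v\|^2,$$

where

$$\Psi_i=\sup_{\|u\|\le R,\ v,\ \|w\|\le1/\beta}\Big\{(L_i-\widehat L_i)(V'u+v+w)-\lambda\|v\|^2-\beta\|w\|\Big\}.$$

We use the contraction inequality with an offset [19]. It states that for independent uniform signs $\sigma_t$, 1-Lipschitz functions $\psi_t$, and real functions $c,a_t$ of an index $\theta$,

$$\mathbb E\sup_\theta\Big[c(\theta)+\sum_t\sigma_t\psi_t(a_t(\theta))\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+\sum_t\sigma_ta_t(\theta)\Big].$$

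Condition on $V'$ and symmetrize, assigning half of the penalty to each of the two resulting sums. Contraction then gives, with $\xi=\frac1d\sum_t\sigma_t\phi_{it}$,

$$\begin{aligned}\mathbb E\Psi_i&\le\mathbb E\sup_{u,v,w}\Big\{2\langle\xi,V'u+v+w\rangle-\lambda\|v\|^2-\beta\|w\|\Big\}\\&=2R\,\mathbb E\|V'^\top\xi\|+\frac{\mathbb E\|\xi\|^2}{\lambda}+\frac{\mathbb E(2\|\xi\|-\beta)_+}{\beta}.\end{aligned}$$

We bound the three terms in turn.

- Since $\widehat K(S^{(i)})$ is independent of $S_i$ and distributed as $\widehat K(S)$,
$$\mathbb E\|V'^\top\xi\|^2\le\big(\langle\mathbb E\widehat K,C_i\rangle+1\big)/d.$$
By Jensen's inequality and (1), the first term averages over users to at most $2\sqrt2R/\sqrt d$.
- Since $\mathbb E\|\xi\|^2\le1/d$, the second term is at most $R/\sqrt d$.
- McDiarmid's inequality, applied to the signs, gives $\Pr\{\|\xi\|>(1+t)/\sqrt d\}\le e^{-t^2/2}$. The third term is therefore at most
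$$\frac{2}{\beta\sqrt d}\int_{\sqrt{\ln d}}^\infty e^{-t^2/2}\,dt\le\sqrt{\frac{\pi}{2d}}.$$

Adding $\lambda\,\mathbb E\|\hat v\|^2\le R/(16\sqrt d)$ and averaging over users gives

$$\mathbb E\,L(\widehat X)\le\mathbb E\,F(V)+6R/\sqrt d.\tag{8}$$

**Choice of $k$.** Combine (6), (7) and (8). If $\gamma\le1$, then $k=\lceil1/\gamma\rceil\le2/\gamma$, and

$$9R\gamma\sqrt k+3R/\sqrt k\le(9\sqrt2+3)R\sqrt\gamma\le16R\sqrt\gamma.$$

In the smooth case, if $R^2\gamma\le1$, then $(R/\gamma)^{2/3}\le k\le2(R/\gamma)^{2/3}$, and

$$9R\gamma\sqrt k+5R^2/k\le(9\sqrt2+5)(R^2\gamma)^{2/3}\le18(R^2\gamma)^{2/3}.$$

In the remaining cases the last term of the claimed bound exceeds 1, and the result follows from (8) and $F\le1$. ∎

## C Proof of Theorem 3

**The instances.** Choose $b,c\in(0,1]$ and positive integers $n'\le n$ and $g$ such that

$$16b^2d\le n',\qquad 8b(g-1)\varepsilon\sqrt d\le n'.\tag{9}$$

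Divide the users into $q=\lceil m/g\rceil$ groups of size at most $g$. For each group, independently draw $\theta$ uniformly from $[-1,1]^{n'}$. An example for a user in that group consists of an item $j$, uniform on $\{1,\dots,n'\}$, and a rating $y=cz$, where $z\in\{\pm1\}$ has mean $b\theta_j$.

The following lemma is proved in Section C.1.

**Lemma 2.** *Fix a user $i$, whose group has parameter $\theta$. If $x\in[-1,1]^{n'}$ is any function of $\widehat X_{(i)}$, then $\mathbb E\langle\theta,x\rangle\le n'/4$.*

Our comparator $X^*$ will have at most $q$ distinct rows and at most $n'$ nonzero columns. If its entries are bounded by $B$, then factoring through the groups, or through these columns, gives

$$\|X^*\|_{\max}\le B\sqrt{\min\{q,n'\}}.\tag{10}$$

We use two kinds of instance. A *single-user instance* has $g=1$. A *grouped instance* has $n'=n$ and $g=1+\lfloor n/(8b\varepsilon\sqrt d)\rfloor$. A grouped instance always satisfies (9), and has

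$$q\le\lceil8b/\alpha\rceil\le\max\{1,16b/\alpha\}.\tag{11}$$

It suffices to bound the excess error on average over the group parameters, since some fixed choice of them is then at least as hard.

**Absolute loss.** Take $b=1$ and $X^*_{ij}=c\operatorname{sign}(\theta_j)$ for $j\le n'$. Clipping predictions to $[-c,c]$ can only reduce the loss. Write the clipped row as $cx$. Its risk is $c(1-\langle\theta,x\rangle/n')$, whereas the expected risk of $X^*$ is $c/2$. By Lemma 2, each user has expected excess error at least $c/4$.

By (10) and (11), $\|X^*\|_{\max}\le R$ in both of the following cases:

- the single-user instance with $n'=16d$ and $c=\min\{1,R/(4\sqrt d)\}$;
- the grouped instance with $c=\min\{1,R\sqrt\alpha/4\}$.

The larger value of $c/4$ is at least $\frac1{32}\min\{1,R/\sqrt d+R\sqrt\alpha\}$.

For the statement about rank, take $c=1$. If $d\le r/16$, the first comparator has rank at most $n'\le r$. If $m\le rn/(8\varepsilon\sqrt d)$, the second has rank at most $q\le r$.

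**Squared loss.** Take $c=1$ and $X^*_{ij}=b\theta_j$ for $j\le n'$, which is the conditional mean of the rating. Let $bx$ be the user's row clipped to $[-b,b]$. The user's excess error is at least $b^2\|x-\theta\|^2/n'$.

By Lemma 2, $\mathbb E\langle\theta,\theta-x\rangle\ge n'/3-n'/4=n'/12$. Since $\mathbb E\|\theta\|^2=n'/3$, the Cauchy–Schwarz inequality gives $\mathbb E\|x-\theta\|^2\ge n'/48$. Each user therefore has expected excess error at least $b^2/48$.

Again, $\|X^*\|_{\max}\le R$ in two cases:

- the single-user instance with $b^2=\frac18\min\{1,R/\sqrt d\}$ and $n'=\lceil16b^2d\rceil\le2d$, because $b^2n'\le R^2/4+1/8$;
- the grouped instance with $b=\min\{1,(R^2\alpha/16)^{1/3}\}$, because $b^2q\le\max\{b^2,16b^3/\alpha\}\le R^2$.

As $16^{2/3}<8$, the larger value of $b^2/48$ is at least $\frac1{768}\min\{1,R/\sqrt d+(R^2\alpha)^{2/3}\}$. ∎

### C.1 Proof of Lemma 2

Write $(j_{ht},z_{ht})$ for the item and sign in example $t$ of user $h$. For $|a|<1$, let

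$$\psi(a)=\frac{1-a^2}{1-b^2a^2}\in[0,1].$$

For each user $h$ in the group of $i$, define

$$A_{hj}=\psi(\theta_j)\sum_{t:\,j_{ht}=j}(z_{ht}-b\theta_j),\qquad T_h=\sum_jx_jA_{hj}.$$

**The fingerprinting identity.** The function $\mu_j(a)=\mathbb E[x_j\mid\theta_j=a]$ is a polynomial in $a$. The log-likelihood of one sign $z$ has derivative $b(z-ba)/(1-b^2a^2)$. Hence

$$(1-a^2)\mu_j'(a)=b\,\mathbb E\Big[x_j\sum_hA_{hj}\ \Big|\ \theta_j=a\Big].$$

Average over $a$ uniform on $[-1,1]$, integrate by parts, and sum over $j$. This gives

$$2\,\mathbb E\langle\theta,x\rangle=b\sum_h\mathbb E\,T_h.\tag{12}$$

**The recipient.** Given $\theta$ and the items, the summands of $A_{ij}$ are independent and centered, with variance at most 1. Thus $\mathbb EA_{ij}^2\le d/n'$, and

$$\mathbb E\,T_i\le\sum_j\mathbb E|A_{ij}|\le\sqrt{n'd}.$$

**The other users.** Let $h\ne i$. Let $x'$ be obtained by running the algorithm with $S_h$ replaced by a fresh sample from the same distribution. Put $T'=\sum_jx'_jA_{hj}$, where $A_{hj}$ still uses the original sample.

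Given $\theta$ and $x'$, the variable $T'$ is a sum of $d$ independent centered terms of variance at most 1. Its positive and negative parts therefore satisfy

$$\mathbb ET'_+=\mathbb ET'_-\le\sqrt d/2.$$

Given $\theta$ and both datasets, joint privacy makes the distributions of $x$ and $x'$ $(\varepsilon,\delta)$-close. Since $|T_h|,|T'|\le2d$, integrating tail probabilities yields

$$\mathbb E(T_h)_+\le e^\varepsilon\,\mathbb ET'_++2d\delta,\qquad \mathbb E(T_h)_-\ge e^{-\varepsilon}\,\mathbb ET'_--2d\delta.$$

Using $\sinh\varepsilon\le1.2\varepsilon$ and $\delta\le\varepsilon/(5\sqrt d)$, we get

$$\mathbb E\,T_h\le\sqrt d\,\sinh\varepsilon+4d\delta\le2\varepsilon\sqrt d.$$

Substituting these bounds into (12) and applying (9),

$$2\,\mathbb E\langle\theta,x\rangle\le b\sqrt{n'd}+2b(g-1)\varepsilon\sqrt d\le n'/4+n'/4.\qquad∎$$

## D Proof of Corollary 1

**Upper bound.** Run the algorithm separately on each class $l$, using $2^l$ ratings from each of its users, and clip the predictions. Each user affects only one run, so joint privacy is preserved.

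Within a class, the normalized weights satisfy $\pi_i\le2/m_l$. Replace every average over users by the $\pi$-weighted average, and replace $m$ by $m_l/2$ in $\tau$ and $\gamma$. The sensitivity bound in Section A uses only an upper bound on a single user's weight. The averaging steps in Section B hold for any weights, and (1) remains automatic for the max norm. Theorem 2 therefore applies to each class. Summing with weights $W_l$ gives the upper bound.

**Lower bound.** Choose $l$ to maximize $W_l\,\rho(m_l,2^l)$. Give all users outside this class the rating 0 and comparator row 0, so that their excess error is nonnegative.

On the chosen class, use Section C with $d=2^{l+1}\le n/16$. An algorithm that receives fewer examples is a special case of one that receives $d$ and ignores some of them. The bounds in Section C hold for each user separately, and so they hold for any weights. The excess error is thus at least a constant times $W_l\,\rho(m_l,2^l)$. There are at most $\log_2n$ classes, which completes the proof. ∎
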